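Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Short Proof of Fenchel's Duality Theorem for Nearly Convex Functions

**Abstract.** Boţ, Grad and Wanka established Fenchel duality for a proper nearly convex function and a proper nearly concave function on $\mathbb{R}^n$, provided that the relative interiors of their domains meet and that the epigraph of the first and the hypograph of the second have nonempty relative interiors. We prove their theorem, under the same hypotheses, from one elementary lemma and one separation of convex sets. Neither semicontinuous envelopes nor the convex case of the theorem are used.

**Key Words.** Fenchel duality, nearly convex functions, relative interior, proper separation.

## 1 Introduction and Preliminaries

The classical duality theorem of Fenchel (Theorem 31.1 in Ref. 1) equates $\inf(f-g)$ with $\max(g^*-f^*)$ when $f$ is proper convex, $g$ is proper concave and the relative interiors of their domains meet. Boţ, Grad and Wanka (Theorem 2.1 in Ref. 2) showed that the convexity and concavity inequalities are needed for only one weight each, as long as the epigraph of $f$ and the hypograph of $g$ have relative interior points. This weaker property, called near convexity, goes back to Green and Gustin (Ref. 3) for sets and to Aleman (Ref. 4) for functions.

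The proof in Ref. 2 replaces $f$ and $g$ by their semicontinuous envelopes. Using lemmas from Refs. 4–5 and five results from Sections 6–7 of Ref. 1, it shows that the envelopes are proper, that they agree with $f$ and $g$ on the relative interiors of the domains, and that they give the same primal value. It then applies the convex duality theorem.

Another route leads through *almost convex* sets, which lie between a convex set and its closure (several recent papers call these sets nearly convex). For functions with almost convex epigraphs, duality is proved in Refs. 6–7, and Ref. 8 gives a simplified treatment based on a calculus of relative interiors. See also Ref. 9 for the comparison of a problem with its closure. To reach the theorem of Ref. 2 in this way, one must also know that a nearly convex set with nonempty relative interior is almost convex.

In this note we shrink the epigraph and the hypograph to their relative interiors instead of enlarging them to their closures. Enlarging them might lower the primal value, and most of the work in Ref. 2 serves to exclude this. After shrinking, there is no second primal problem to examine. We separate the two smaller sets, and the resulting affine inequalities extend to the original sets by continuity.

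The ingredients have precedents. Separating an epigraph from a hypograph is the classical proof of the convex theorem (cf. Ref. 1). Separating two sets through dense convex subsets is the device of Nam, Thieu and Yen (Theorem 3.2 in Ref. 10), who use it to reprove a result of Li and Mastroeni (Ref. 11). The statement of Lemma 1.1 below is due to Aleman. Our contribution is to show that this lemma, for which we give a direct proof of a few lines, is all that the classical separation argument needs.

We write $\mathrm{ri}(S)$ for the interior of $S\subseteq\mathbb{R}^d$ relative to its affine hull $\mathrm{aff}(S)$. Throughout, $f$ and $g$ are *proper*: $f$ takes values in $\mathbb{R}\cup\{+\infty\}$, $g$ takes values in $\mathbb{R}\cup\{-\infty\}$, and the sets $\mathrm{dom}(f)$ and $\mathrm{dom}(g)$ on which they are finite are nonempty. With $r$ ranging over $\mathbb{R}$, put

$$\mathrm{epi}(f)=\{(x,r): r\ge f(x)\},\qquad \mathrm{hyp}(g)=\{(x,r): r\le g(x)\},$$

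$$f^*(u)=\sup_x\,[u^Tx-f(x)],\qquad g^*(u)=\inf_x\,[u^Tx-g(x)].$$

By properness, the differences $f-g$ and $g^*-f^*$ are well defined.

A set $S$ is *nearly convex* if $\alpha S+(1-\alpha)S\subseteq S$ for some $\alpha\in(0,1)$. The function $f$ is *nearly convex* if, for some $\alpha\in(0,1)$,

$$f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)\qquad\forall x,y\in\mathrm{dom}(f),$$

and $g$ is *nearly concave* if $-g$ is nearly convex. It is immediate from this inequality that $\mathrm{epi}(f)$ and $\mathrm{hyp}(g)$ are then nearly convex sets.

The only result that our proofs take from the literature is the following.

**Separation Theorem.** (see Theorem 11.3 in Ref. 1) If $C,D\subseteq\mathbb{R}^d$ are nonempty, convex and disjoint, then some affine function is nonnegative on $C$, nonpositive on $D$, and not identically zero on $C\cup D$.

Near convexity enters only through the next lemma.

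**Lemma 1.1.** (cf. Ref. 4) Let $S\subseteq\mathbb{R}^d$ be nearly convex with $\mathrm{ri}(S)\ne\emptyset$. Then

$$tx+(1-t)y\in\mathrm{ri}(S)\qquad\forall x\in\mathrm{ri}(S),\ y\in S,\ t\in(0,1].$$

In particular, $\mathrm{ri}(S)$ is convex and dense in $S$.

**Proof.** Translate $S$ so that $y=0$, which makes $\mathrm{aff}(S)$ a linear subspace. For $z\in S$, the map $w\mapsto\alpha w+(1-\alpha)z$ sends $S$ into itself, and its $k$-th iterate takes $0$ to $(1-\alpha^k)z$. Hence $(1-\alpha^k)S\subseteq S$ for all $k\ge1$.

Given $x\in\mathrm{ri}(S)$, choose $q=1-\alpha^k$ so close to $1$ that the segment $[q,1]\,x$ lies in $S$. Since $qS\subseteq S$,

$$(0,1]\,x=\bigcup_{j\ge0}q^j\,[q,1]\,x\subseteq S.$$

Thus $t\,\mathrm{ri}(S)\subseteq S$ for every $t\in(0,1]$. The set $t\,\mathrm{ri}(S)$ is open in $\mathrm{aff}(S)$, so it lies in $\mathrm{ri}(S)$, which proves the first assertion. Taking $y\in\mathrm{ri}(S)$ in that assertion gives convexity, and letting $t\downarrow0$ gives density. $\square$

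## 2 Proof of the Fenchel Duality Theorem

We can now prove the main result of Ref. 2. The weights in the near convexity of $f$ and the near concavity of $g$ may differ.

**Theorem 2.1.** Suppose that $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is proper and nearly convex, that $g:\mathbb{R}^n\to\overline{\mathbb{R}}$ is proper and nearly concave, and that

(i) $\mathrm{ri}(\mathrm{dom}(f))\cap\mathrm{ri}(\mathrm{dom}(g))\ne\emptyset$,

(ii) $\mathrm{ri}(\mathrm{epi}(f))\ne\emptyset$,

(iii) $\mathrm{ri}(\mathrm{hyp}(g))\ne\emptyset$.

Then

$$\inf_{x\in\mathbb{R}^n}\big[f(x)-g(x)\big]=\max_{u\in\mathbb{R}^n}\big\{g^*(u)-f^*(u)\big\}.$$

**Proof.** Let $v$ be the infimum. By (i), $v<+\infty$. The definitions of the conjugates give $g^*(u)-f^*(u)\le v$ for every $u$, which settles the case $v=-\infty$. If $v$ is finite, replacing $g$ by $g+v$ preserves the hypotheses and lowers both sides by $v$. So assume that $v=0$, whence $f\ge g$.

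By (ii), (iii) and Lemma 1.1, the sets $\mathrm{ri}(\mathrm{epi}(f))$ and $\mathrm{ri}(\mathrm{hyp}(g))$ are nonempty and convex. They are also disjoint: a point $(x,r)$ of the first can be moved slightly downwards within $\mathrm{epi}(f)$, so $r>f(x)\ge g(x)$. Separate them by a function $(x,r)\mapsto br-h(x)$, where $b\in\mathbb{R}$ and $h$ is affine. By the density in Lemma 1.1,

$$br\ge h(x)\ \text{ on }\mathrm{epi}(f),\qquad br\le h(x)\ \text{ on }\mathrm{hyp}(g),\tag{1}$$

and one of these inequalities is strict at some point. Letting $r\to+\infty$ in the first shows that $b\ge0$.

Suppose that $b=0$. Then $h\le0$ on $\mathrm{dom}(f)$ and $h\ge0$ on $\mathrm{dom}(g)$, so $h(x_0)=0$ at a point $x_0$ of the intersection in (i). For $x\in\mathrm{dom}(f)$ and small $\varepsilon>0$, the point $x_0-\varepsilon(x-x_0)$ also lies in $\mathrm{dom}(f)$, and $h$ takes the value $-\varepsilon h(x)$ there. Hence $h=0$ on $\mathrm{dom}(f)$, and in the same way $h=0$ on $\mathrm{dom}(g)$. This contradicts the strictness in (1).

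We may therefore rescale so that $b=1$, and (1) becomes $g\le h\le f$. Writing $h(x)=u^Tx-c$, we obtain $f^*(u)\le c\le g^*(u)$. Thus $g^*(u)-f^*(u)\ge0=v$, so the maximum equals $v$ and is attained at $u$. $\square$

**Remark 2.1.** Apart from properness and (i), the proof uses only that $\mathrm{epi}(f)$ and $\mathrm{hyp}(g)$ have convex and dense relative interiors. Nonempty convex sets and almost convex sets have this property (cf. Theorems 6.2–6.3 in Ref. 1 and Proposition 2.1 in Ref. 10). Under properness and (i), the same argument therefore gives the classical theorem and its almost convex version from Ref. 6.

It is shown in Ref. 2 that near convexity cannot be relaxed to convexity of the closures of $\mathrm{epi}(f)$ and $\mathrm{hyp}(g)$. A one-dimensional variant of the counterexample given there shows which step of our proof then fails.

**Example 2.1.** Let $X=([0,1]\cap\mathbb{Q})\cup[1,2]$ and $Y=([0,1]\setminus\mathbb{Q})\cup[1,2]$. Put $f(x)=x$ on $\mathrm{dom}(f)=X$ and $g(x)=0$ on $\mathrm{dom}(g)=Y$. Conditions (i)–(iii) hold, and $\mathrm{epi}(f)$ and $\mathrm{hyp}(g)$ have convex closures. The primal value is $1$, whereas

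$$g^*(u)-f^*(u)=\min\{0,2u\}-\max\{0,2u-2\}$$

has maximum $0$. The sets

$$\mathrm{ri}(\mathrm{epi}(f))=\{(x,r):1<x<2,\ r>x\},\qquad\mathrm{ri}(\mathrm{hyp}(g))=(1,2)\times(-\infty,0)$$

are still convex. What fails is their density, which was used to obtain (1).

The result for the composition with a linear mapping (Theorem 2.2 in Ref. 2) follows by the same argument.

**Theorem 2.2.** Suppose that $f$ is proper and nearly convex on $\mathbb{R}^n$, that $g$ is proper and nearly concave on $\mathbb{R}^m$, and that (ii) and (iii) hold. Let $A:\mathbb{R}^n\to\mathbb{R}^m$ be linear, with $Ax_0\in\mathrm{ri}(\mathrm{dom}(g))$ for some $x_0\in\mathrm{ri}(\mathrm{dom}(f))$. Then

$$\inf_{x\in\mathbb{R}^n}\big[f(x)-g(Ax)\big]=\max_{u\in\mathbb{R}^m}\big\{g^*(u)-f^*(A^Tu)\big\}.$$

**Proof.** As before, no dual value exceeds the infimum, and we may assume that the infimum is $0$. The nonempty convex sets $\{(Ax,r):(x,r)\in\mathrm{ri}(\mathrm{epi}(f))\}$ and $\mathrm{ri}(\mathrm{hyp}(g))$ are disjoint, because $r>f(x)\ge g(Ax)$ on $\mathrm{ri}(\mathrm{epi}(f))$. Separation and density give $b\ge0$ and an affine function $h$ on $\mathbb{R}^m$ such that

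$$br\ge h(Ax)\ \text{ on }\mathrm{epi}(f),\qquad br\le h(y)\ \text{ on }\mathrm{hyp}(g),$$

with strict inequality somewhere.

If $b=0$, then $h(Ax_0)=0$. Prolonging segments beyond $x_0$ and $Ax_0$, as in the previous proof, shows that $h\circ A=0$ on $\mathrm{dom}(f)$ and $h=0$ on $\mathrm{dom}(g)$, a contradiction. So we may take $b=1$, which gives $h\circ A\le f$ and $g\le h$. With $h(y)=u^Ty-c$, this means that $f^*(A^Tu)\le c\le g^*(u)$, and the maximum is attained at $u$. $\square$

## References

1. Rockafellar, R. T., *Convex analysis*, Princeton University Press, Princeton, 1970.

2. Boţ, R. I., Grad, S. M., and Wanka, G., *Fenchel's duality theorem for nearly convex functions*, Journal of Optimization Theory and Applications, Vol. 132, No. 3, pp. 509–515, 2007.

3. Green, J. W., and Gustin, W., *Quasiconvex sets*, Canadian Journal of Mathematics, Vol. 2, pp. 489–507, 1950.

4. Aleman, A., *On some generalizations of convex sets and convex functions*, L'Analyse Numérique et la Théorie de l'Approximation, Vol. 14, No. 1, pp. 1–6, 1985.

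5. Boţ, R. I., Kassay, G., and Wanka, G., *Strong duality for generalized convex optimization problems*, Journal of Optimization Theory and Applications, Vol. 127, No. 1, pp. 45–70, 2005.

6. Boţ, R. I., Grad, S. M., and Wanka, G., *Almost convex functions: conjugacy and duality*, in Generalized Convexity and Related Topics, Lecture Notes in Economics and Mathematical Systems, Vol. 583, Springer, Berlin, pp. 101–114, 2007.

7. Boţ, R. I., Kassay, G., and Wanka, G., *Duality for almost convex optimization problems via the perturbation approach*, Journal of Global Optimization, 2008, doi:10.1007/s10898-008-9300-3.

8. Huy, N. Q., Nam, N. M., and Yen, N. D., *Nearly convex optimal value functions and some related topics*, arXiv:2303.07793, 2023.

9. Thieu, N. N., and Yen, N. D., *Optimization problems with nearly convex objective functions and nearly convex constraint sets*, arXiv:2602.09560, 2026.

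10. Nam, N. M., Thieu, N. N., and Yen, N. D., *Near convexity and generalized differentiation*, arXiv:2302.08986, 2023.

11. Li, J., and Mastroeni, G., *Near equality and almost convexity of functions with applications to optimization and error bounds*, Journal of Convex Analysis, Vol. 26, No. 3, pp. 785–822, 2019.
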